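\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}

\title{Nearly optimal constants in the strong converse inequality\\ for Sz\'asz-Mirakyan operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $S_n$ be the Sz\'asz-Mirakyan operator and $\omega_2^{\varphi}$ the Ditzian-Totik modulus with $\varphi(x)=\sqrt x$. We prove that $\omega_2^{\varphi}(f;1/\sqrt n)\le \frac{20}{3}\|S_nf-f\|$ for every $n$ and every function $f$ of subquadratic growth. This answers a question of Adell and C\'ardenas-Morales. Bounded smooth examples show that $20/3$ cannot be lowered below an explicit constant $\kappa\in(6,6.18)$. If only second differences at points $x$ with $nx\to\infty$ are considered, then $\kappa$ is the exact constant. As an application, the known lower bound $5$ for the corresponding asymptotic constant for Bernstein polynomials is raised to $\kappa$.
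\end{abstract}

\section{Introduction and main results}

We write $\N=\{1,2,\ldots\}$ and $\N_0=\{0,1,\ldots\}$, and $\|\cdot\|$ stands for the supremum norm. For $t\ge0$, $N_t$ is a Poisson random variable with mean $t$. The Sz\'asz-Mirakyan operator of order $n\in\N$ is
\[
S_nf(x)=\E f\left(\frac{N_{nx}}{n}\right),\quad x\ge0 .
\]
Its error is measured by means of the differences $\Delta_u^2f(x)=f(x+u)-2f(x)+f(x-u)$ and the Ditzian-Totik modulus
\[
\omega_2^{\varphi}(f;\delta)=\sup\left\{|\Delta^2_{h\sqrt x}f(x)|:\ 0\le h\le\delta,\ x\ge h^2\right\}.
\]
By a theorem of Totik \cite{Totik}, there are absolute constants $K_1,K_2>0$ such that
\begin{equation}\label{totik}
K_1\,\omega_2^{\varphi}\left(f;\frac1{\sqrt n}\right)\le\|S_nf-f\|\le K_2\,\omega_2^{\varphi}\left(f;\frac1{\sqrt n}\right)
\end{equation}
for all continuous $f$ with $\omega_2^{\varphi}(f;1)<\infty$. The first inequality is a strong converse inequality in the sense of Ditzian and Ivanov \cite{DI}. Adell and C\'ardenas-Morales \cite{ACdirect} showed that $K_2=2.43$ is admissible. In \cite[Section 4]{ACtails}, they pointed out that no numerical value of $K_1$ appeared to be known. In this note we give such a value and show that there is little room to improve it.

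The explicit converse estimates that we know of concern other operators. For the Bernstein polynomials $B_n$, with weight $\sqrt{x(1-x)}$ in the modulus, the analogue of \eqref{totik} is due to Totik \cite{Totik} and to Knoop and Zhou \cite{KZ}. Gal and Tachev \cite{GT} gave explicit constants for functions in $C^2[0,1]$ and $C^3[0,1]$. Building on the work of Sang\"uesa \cite{Sang}, Adell and C\'ardenas-Morales \cite{ACconv} proved that
\begin{equation}\label{bern}
5\le\limsup_{n\to\infty}\ \sup_f\frac{\omega_2^{\varphi}(f;1/\sqrt n)}{\|B_nf-f\|}<75,
\end{equation}
the supremum being over non-affine $f\in C[0,1]$. They reduced $75$ to $15.04\ldots$ on a class containing the non-affine functions of $C^1[0,1]$, and left non-asymptotic estimates as an open problem.

Let $\mathcal F_n$ be the set of functions $f:[0,\infty)\to\R$, continuous or not, such that $f(k/n)=o(k^2)$ as $k\to\infty$ in $\N$. Our first result is the following.

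\begin{theorem}[Explicit lower constant]\label{t1}
Let $n\in\N$ and $f\in\mathcal F_n$. Then,
\[
\omega_2^{\varphi}\left(f;\frac1{\sqrt n}\right)\le\frac{20}{3}\,\|S_nf-f\| .
\]
In particular, \eqref{totik} holds with $K_1=0.15$.
\end{theorem}

For the last assertion, suppose that $\omega=\omega_2^{\varphi}(f;1)<\infty$ and fix $q\in\N$. Then $|\Delta^2_{q/n}f(k/n)|\le\omega$ for all large $k$. Summing twice along each residue class modulo $q$, we get $\limsup_k|f(k/n)|/k^2\le\omega/(2q^2)$. Since $q$ is arbitrary, $f\in\mathcal F_n$. Some growth condition is necessary in Theorem \ref{t1}: if $z\neq0$ is a complex root of $e^z=1+z$, then $f(t)=\operatorname{Re}e^{nzt}$ is not affine and $S_nf=f$.

To state the second result, let $w$ be the real, even Schwartz function with Fourier transform
\begin{equation}\label{w}
\widehat w(\xi)=\int_{\R}e^{i\xi y}w(y)\,dy=\frac{2(1-\cos\xi)}{e^{\xi^2/2}-1},
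\qquad\text{and put}\qquad \kappa=4+\int_{\R}|w(y)|\,dy .
\end{equation}

\begin{theorem}[Sharpness]\label{t2}
We have $6<\kappa<6.18$. Moreover, the following hold for every $\eta>0$.
\begin{itemize}
\item[(a)] For any $n\in\N$ and $A\ge1$, there are a bounded function $f\in C^\infty[0,\infty)$ and a point $x>A$ such that
\[
\|S_nf-f\|\le1,\qquad |\Delta^2_{\sqrt{x/n}}f(x)|>\kappa-\eta .
\]
\item[(b)] There is $A_\eta\ge1$ such that, for all $n\in\N$ and $f\in\mathcal F_n$,
\[
|\Delta^2_{h\sqrt x}f(x)|\le(\kappa+\eta)\|S_nf-f\|,\qquad nx\ge A_\eta,\quad 0\le h\le1/\sqrt n .
\]
\end{itemize}
\end{theorem}

Thus the largest constant $K_1$ in \eqref{totik} satisfies
\[
0.15\le K_1\le 1/\kappa<1/6 ,
\]
and the value in Theorem \ref{t1} is within ten per cent of the optimum. For second differences centred in $[\delta,\infty)$, with $\delta>0$ fixed, the best constant tends exactly to $\kappa$ as $n\to\infty$.

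Iterates are a standard tool for converse inequalities (cf.\ \cite{KZ,Sang,ACconv}). The splitting of $f$ into $f-S_nf$ and $S_nf$, and the iterates of $1-e^{-t}$, are also used in \cite{ACconv} for $B_n$. The $L^2$ estimates based on Charlier polynomials come from Poisson approximation (see Zacharovas and Hwang \cite{ZH}). The main new step is to compare a second difference of $S_nf$ with a binomial average of $S_nf-f$. For success probability $1/3$, the error of this comparison vanishes on polynomials of degree at most four.

Section \ref{s2} contains the proofs. The constants are compared in Section \ref{s3}, and the lower bound in \eqref{bern} is improved in Section \ref{s4}.

\section{The proofs}\label{s2}

Replacing $f(t)$ by $f(t/n)$ reduces both theorems to the case $n=1$. We write $S=S_1$, and $S^j$ for its $j$th iterate. If $\psi$ has polynomial growth on $\N_0$, then $S\psi$ extends to an entire function, which we also evaluate at negative points. Define
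\[
a_1=1,\qquad a_{j+1}=1-e^{-a_j},\qquad s_p=\sum_{j\ge2}a_j^p .
\]
The inequality $\coth(a/2)\ge2/a$ gives $1/a_{j+1}\ge1/a_j+1/2$. Hence $ja_j\le2$ and, by convexity,
\[
s_p\le a_2^p+a_3^p+a_4^p+\frac2{p-1}\left(\frac1{a_4}+\frac14\right)^{1-p},\quad p>1.
\]
Since $a_2<0.63213$, $a_3<0.46854$ and $a_4<0.37409$, this yields
\begin{equation}\label{sp}
s_2<1.45,\qquad s_3<0.525,\qquad s_4<0.255 .
\end{equation}
The next lemma is a standard fact about branching processes.

\begin{lemma}\label{l1}
For each $j\in\N$ there are independent, identically distributed, $\N$-valued random variables $W_1,W_2,\ldots$, with $\E W_1^2=j/a_j$, such that for every $\psi$ of polynomial growth on $\N_0$,
\[
S^j\psi(t)=(S\psi_j)(a_jt),\qquad \psi_j(k)=\E\psi(W_1+\cdots+W_k).
\]
\end{lemma}
\textit{Proof}. Let $(V_i)_{i\ge1}$ be the Galton-Watson process with $V_1=N_t$ and Poisson offspring of mean $1$. Given $V_i=k$, the variable $V_{i+1}$ has the law of $N_k$. Thus $S^j\psi(t)=\E\psi(V_j)$. For an individual of the first generation, the size of its family in generation $j$ has mean $1$ and variance $j-1$, and is positive with probability $a_j$. By thinning, the number of nonempty families is Poisson with mean $a_jt$. Take the $W_i$ to be their sizes. \hfill$\Box$

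\medskip
By homogeneity, we may assume from now on that $f\in\mathcal F_1$ and $\|Sf-f\|\le1$. We set
\[
g=f-Sf,\qquad F=Sf,\qquad G_j=S^jg,\qquad D(x)=\Delta^2_{\sqrt x}F(x).
\]
Note that $g(0)=0$. The functions $g_j$ of Lemma \ref{l1} therefore satisfy $g_j(0)=0$ and $|g_j|\le1$. For $x>0$, a real sequence $c=(c_r)_{r\ge0}$ and an entire function $\Phi$, denote
\[
\Lambda_c\Phi=\sum_{r\ge0}\frac{c_r}{r!}\,x^{r/2}\,\Phi^{(r)}(x).
\]

\begin{lemma}\label{l2}
\begin{itemize}
\item[(i)] Let $L$ be a finite linear combination of evaluations of a function and its derivatives at fixed points. If $L$ vanishes on affine functions, then $LF=\sum_{j\ge1}LG_j$.
\item[(ii)] For $x>0$ and $j\in\N$,
\begin{equation}\label{bessel}
|\Lambda_cG_j|^2\le(1-e^{-a_jx})\sum_{r\ge0}\frac{c_r^2}{r!}\,a_j^r .
\end{equation}
\end{itemize}
\end{lemma}
\textit{Proof}. (i) We have $F=G_1+\cdots+G_{j-1}+S^jf$. It suffices to show that $(S^jf)''\to0$ locally uniformly in the complex plane. Given $\eta>0$, choose $C_\eta$ with $|f(k)|\le C_\eta+\eta k^2$ on $\N_0$. In Lemma \ref{l1} we then have $|f_j(k)|\le C_\eta+\eta k^2j/a_j$ and
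\[
(S^jf)''(z)=a_j^2e^{-a_jz}\sum_{k\ge0}\bigl(f_j(k+2)-2f_j(k+1)+f_j(k)\bigr)\frac{(a_jz)^k}{k!}.
\]
On $|z|\le R$, this is at most a constant depending only on $R$ times $C_\eta a_j^2+\eta ja_j\le C_\eta a_j^2+2\eta$ in modulus. Let $j\to\infty$ and then $\eta\to0$.

(ii) Put $\pi_\lambda(k)=P(N_\lambda=k)$. The Charlier polynomials $C_r=\partial_\lambda^r\pi_\lambda/\pi_\lambda$ are orthogonal with respect to $\pi_\lambda$, with $\E C_r^2(N_\lambda)=r!/\lambda^r$. Also, $(Sg_j)^{(r)}(\lambda)=\E g_j(N_\lambda)C_r(N_\lambda)$. Bessel's inequality with $\lambda=a_jx$ and Lemma \ref{l1} give
\[
\sum_{r\ge0}\frac{x^r\,G_j^{(r)}(x)^2}{r!\,a_j^r}\le\E g_j^2(N_\lambda)\le1-e^{-a_jx}.
\]
Now apply Schwarz's inequality. \hfill$\Box$

\medskip
We shall also need the Kearns-Saul inequality \cite{KS} (see \cite{BK} for a proof). For $0<p<1/2$, it states that
\begin{equation}\label{ks}
(1-p)e^{-pt}+pe^{(1-p)t}\le\exp\left(\frac{(1-2p)\,t^2}{4\log((1-p)/p)}\right),\quad t\in\R .
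\end{equation}

\subsection{Proof of Theorem \ref{t1}}

Since $f=g+F$ and second differences of $g$ are bounded by $4$, it is enough to prove that
\begin{equation}\label{goal}
|\Delta^2_{h\sqrt x}F(x)|\le\frac83,\qquad 0\le h\le1,\quad x\ge h^2 .
\end{equation}
We first take $h=1$ and $x$ a multiple of $1/3$.

\begin{lemma}\label{l3}
For every integer $m\ge2$,
\[
|D(m/3)|\le\nu_m:=\left(2.53+\frac{0.66}{m}\right)\sqrt{1-e^{-m/3}} .
\]
\end{lemma}
\textit{Proof}. Let $x=m/3$ and $v=1/x\in(0,3/2]$. Let $X$ be binomial with parameters $m$ and $1/3$, and put $Y=(X-x)/\sqrt x$.

\smallskip
\textit{Step 1: the basic identity.} For entire $\Phi$, define
\[
\mathcal B\Phi=\sum_{i=0}^m\binom mi3^{-i}\Phi^{(i)}(0),\qquad
\mathcal E\Phi=2\E\Phi(X)-2\mathcal B\Phi-\Delta^2_{\sqrt x}\Phi(x).
\]
The number $(S\psi)^{(i)}(0)$ is the $i$th forward difference of $\psi$ at $0$, and $\E\binom Xi=\binom mi3^{-i}$. Newton's formula thus gives
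\begin{equation}\label{newton}
\mathcal B(S\psi)=\E\psi(X).
\end{equation}
Expanding $\Phi$ around $x$, we have $\E\Phi(X)=\Lambda_\mu\Phi$, $\mathcal B\Phi=\Lambda_\beta\Phi$ and $\Delta^2_{\sqrt x}\Phi(x)=\Lambda_d\Phi$. Here $\mu_r=\E Y^r$; $d_r=2$ for even $r\ge2$ and $d_r=0$ otherwise; and
\begin{equation}\label{beta}
\sum_{r\ge0}\beta_r\frac{s^r}{r!}=e^{-s\sqrt x}\left(1+\frac{s}{3\sqrt x}\right)^m .
\end{equation}
Hence $\mathcal E=\Lambda_\epsilon$, with $\epsilon_r=2\mu_r-2\beta_r-d_r$.

We have $\mu_0=\beta_0=1$ and $\mu_1=\beta_1=0$. The cumulants of $Y$ of orders $2$ to $6$ are $\frac23$, $\frac29v^{1/2}$, $-\frac29v$, $-\frac{10}{27}v^{3/2}$, $\frac{14}{81}v^2$. Differentiating \eqref{beta} gives $\beta_{r+1}=-\frac r3(\sqrt v\,\beta_r+\beta_{r-1})$. We obtain
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|ccccc}
r&2&3&4&5&6\\\hline
\mu_r&\frac23&\frac29\sqrt v&\frac43-\frac29v&\frac{40-10v}{27}\sqrt v&\frac{360-140v+14v^2}{81}\\
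\beta_r&-\frac13&\frac29\sqrt v&\frac13-\frac29v&\frac{-20+8v}{27}\sqrt v&\frac{-45+130v-40v^2}{81}\\
\epsilon_r&0&0&0&\frac49(10-3v)\sqrt v&\frac43(2-v)(3-v)
\end{array}
\]
In particular, $\epsilon_0=\cdots=\epsilon_4=0$, and Lemma \ref{l2}(i) gives $\mathcal EF=\sum_{j\ge1}\mathcal EG_j$. By \eqref{newton},
\[
\mathcal EF=-2\E g(X)-D(x),\qquad \mathcal EG_1=-2\E g(X)+\Lambda_{2\mu-d}G_1 .
\]
Therefore,
\begin{equation}\label{key}
-D(x)=\Lambda_{2\mu-d}G_1+\sum_{j\ge2}\Lambda_\epsilon G_j .
\end{equation}

\smallskip
\textit{Step 2: the coefficients.} Let $\rho=1/(4\log2)$. By \eqref{ks}, $\E e^{sY}\le e^{\rho s^2}$ for all real $s$. For $s\le0$ we also have $\E e^{sY}\le e^{s^2/3}$, because the logarithm of the left-hand side of \eqref{ks}, with $p=1/3$, has second derivative at most $2/9$ for $t\le0$. Let $Y'$ be a copy of $Y$ and $Z$ a standard normal variable, all three independent. Then,
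\begin{equation}\label{T}
\sum_{r\ge0}\frac{\mu_r^2}{r!}=\E e^{YY'}\le\E e^{\rho Y^2}=\E e^{\sqrt{2\rho}\,ZY}
\le\frac1{2\sqrt{1-4\rho^2}}+\frac1{2\sqrt{1-4\rho/3}}<1.416,
\end{equation}
where we have split according to the sign of $Z$. Subtracting the terms with $r\le4$, we get
\[
\sum_{r\ge7}\frac{\mu_r^2}{r!}\le1.416-1-\frac29-\frac{36-8v+v^2}{486}\le0.12+0.017v .
\]
Since $|(1+z)e^{-z}|\le e^{|z|^2/2}$ for complex $z$, the function in \eqref{beta} is bounded in modulus by $e^{|s|^2/6}$. Cauchy's estimate on $|s|^2=3r$ and the bound $r!\le e\sqrt r\,(r/e)^r$ give $\beta_r^2/r!\le e\sqrt r\,3^{-r}$. Thus,
\[
\sum_{r\ge7}\frac{\beta_r^2}{r!}\le\frac e{\sqrt7}\sum_{r\ge7}r3^{-r}<0.0053 .
\]
For even $r\ge8$ we have $\mu_r\ge\mu_4^{r/4}\ge1$. So $|2\mu_r-d_r|\le2|\mu_r|$ for all $r\ge7$. The inequality $(a+b)^2\le\frac65a^2+6b^2$ then gives $\epsilon_r^2\le\frac{24}5\mu_r^2+24\beta_r^2$ for such $r$. Together with the table, this shows that
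\begin{equation}\label{eps}
\frac{\epsilon_5^2}{5!}\le0.165v,\qquad\frac{\epsilon_6^2}{6!}\le0.089,\qquad\sum_{r\ge7}\frac{\epsilon_r^2}{r!}\le0.71+0.09v .
\end{equation}

\smallskip
\textit{Step 3: conclusion.} By \eqref{T} and the positivity of the even moments,
\[
\sum_{r\ge0}\frac{(2\mu_r-d_r)^2}{r!}\le4\cdot1.416-4\left(\mu_2+\frac{\mu_4}{12}\right)+4(\cosh1-1)\le4.73+0.08v\le(2.18+0.02v)^2 .
\]
By Schwarz's inequality with weights $a_j^3$, \eqref{sp} and \eqref{eps},
\begin{align*}
\Biggl(\sum_{j\ge2}\Bigl(\sum_{r\ge5}\frac{\epsilon_r^2}{r!}a_j^r\Bigr)^{1/2}\Biggr)^2
&\le s_3\bigl(0.165v\,s_2+0.089\,s_3+(0.71+0.09v)\,s_4\bigr)\\
&\le0.12+0.14v\le(0.35+0.2v)^2 .
\end{align*}
Applying \eqref{bessel} to each term of \eqref{key}, we conclude that $|D(x)|\le(2.53+0.22v)\sqrt{1-e^{-x}}=\nu_m$. \hfill$\Box$

\medskip
The next lemma lets us pass to other points and to smaller steps.

\begin{lemma}\label{l4}
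Let $x\ge2/3$ and $0\le h\le1$. Then,
\[
|D''(x)|\le\frac{22}{x},\qquad|\Delta^2_{h\sqrt x}F(x)|\le\max(2,|D(x)|).
\]
\end{lemma}
\textit{Proof}. Let $v=1/x\le3/2$. Differentiating $D(x)=2\sum_{i\ge1}x^iF^{(2i)}(x)/(2i)!$ twice, we find $xD''(x)=\Lambda_cF$, where $c_0=c_1=c_2=0$ and
\[
c_r=2r(r-1)\sqrt v\quad(r\ge3\text{ odd}),\qquad c_r=2r(r-1)+\frac{r(r-2)}2\,v\quad(r\ge4\text{ even}).
\]
Hence $c_3^2/3!=24v$ and
\[
\sum_{r\ge4}\frac{c_r^2}{r!}\le29.33+24.94v+0.89v^2\le29.4+26.3v .
\]
As $(1-e^{-a_jx})v\le a_j\le1$, inequality \eqref{bessel} gives $|\Lambda_cG_j|^2\le(24+29.4+26.3)a_j^4\le80a_j^4$. By Lemma \ref{l2}(i) and \eqref{sp}, $x|D''(x)|\le\sqrt{80}\,(1+s_2)<22$.

Similarly, $\Delta^2_{h\sqrt x}F(x)-h^2D(x)=\Lambda_cF$, where now $c_r=2(h^r-h^2)$ for even $r\ge4$ and $c_r=0$ otherwise. We have $|c_r|\le(r-2)h^2(1-h^2)$ for these $r$, and the sum of $(r-2)^2/r!$ over them is less than $1/4$. Lemma \ref{l2} yields $|\Lambda_cF|\le\frac12(1+s_2)h^2(1-h^2)\le2(1-h^2)$. Therefore $|\Delta^2_{h\sqrt x}F(x)|\le h^2|D(x)|+2(1-h^2)$, which proves the second claim. \hfill$\Box$

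\medskip
We now prove \eqref{goal}. Suppose first that $m/3\le x\le(m+1)/3$, with $m\ge2$. By Lemma \ref{l4} and the error bound for linear interpolation on an interval of length $1/3$,
\begin{equation}\label{interp}
|D(x)|\le\max\left(\left|D\left(\frac m3\right)\right|,\left|D\left(\frac{m+1}3\right)\right|\right)+\frac{11}{12m}.
\end{equation}
By Lemma \ref{l3}, this is at most $M_m=\max(\nu_m,\nu_{m+1})+11/(12m)$. If $m\ge12$, then $M_m\le2.53+(0.66+11/12)/12<2.662$. For the remaining values of $m$, we have the following upper bounds.
\begin{center}\small
\begin{tabular}{c|ccccccccccc}
$m$&2&3&4&5&6&7&8&9&10&11&12\\\hline
$\nu_m$&1.996&2.187&2.313&2.398&2.455&2.494&2.521&2.538&2.550&2.557&2.562\\
$M_m$&2.646&2.619&2.628&2.639&2.647&2.652&2.653&2.652&2.649&2.646&
\end{tabular}
\end{center}
Thus $M_m<8/3$ for all $m\ge2$, and Lemma \ref{l4} gives \eqref{goal} for $x\ge2/3$.

Suppose now that $x<2/3$, and let $u=h\sqrt x\le x$. For $0<\lambda<2$,
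\[
\partial_\lambda^2\pi_\lambda(k)=\frac{(k-\lambda)^2-k}{\lambda^2}\,\pi_\lambda(k)
\]
is negative exactly on one of the sets $\{1\}$, $\{1,2\}$, $\{1,2,3\}$. The sum of the absolute values of the negative terms is, respectively, $e^{-\lambda}$ times $2-\lambda$, $1+\lambda-\lambda^2/2$ or $1+\lambda^2/2-\lambda^3/6$. In each case it is at most $2e^{-\lambda}$. The sum of all the terms is $0$, and the term $k=0$ equals $e^{-\lambda}$. Hence $\sum_{k\ge1}|\partial_\lambda^2\pi_\lambda(k)|\le3e^{-\lambda}$. Since $g_j(0)=0$, Lemma \ref{l1} gives $|G_j''(t)|\le3a_j^2e^{-a_jt}$ on $[0,2x]$. Consequently,
\[
|\Delta_u^2G_j(x)|\le3\int_0^{2x}(x-|t-x|)\,a_j^2e^{-a_jt}\,dt=3(1-e^{-a_jx})^2 .
\]
By Lemma \ref{l2}(i) and \eqref{sp},
\[
|\Delta_u^2F(x)|\le3\left((1-e^{-2/3})^2+\frac49s_2\right)<2.65 .
\]
This establishes \eqref{goal}, and with it Theorem \ref{t1}. \hfill$\Box$

\subsection{Proof of Theorem \ref{t2}}

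\textit{Step 1: the constant $\kappa$.} Near the origin,
\[
\frac{\widehat w(\xi)}2=\left(1-\frac{\xi^2}{12}+\frac{\xi^4}{360}-\frac{\xi^6}{20160}+\frac{\xi^8}{1814400}-\cdots\right)\left(1-\frac{\xi^2}4+\frac{\xi^4}{48}-\frac{\xi^8}{11520}+\cdots\right).
\]
The coefficient of $\xi^8$ in the product is $-58/10!$. So $\int w=2$, whereas $\int y^8w(y)\,dy=-58/45<0$. Thus $w$ takes negative values, $\|w\|_{L^1}>2$, and $\kappa>6$.

Let $p_t$ be the centred normal density with variance $t$, and define
\[
w_1=2p_{5/3}-\Delta_1^2p_1,\qquad w_j=2p_{j+2/3}-2p_{j-1/3}-\Delta_1^2p_j,\quad j\ge2 .
\]
Then $\widehat w_1(\xi)=e^{-\xi^2/2}P(i\xi)$ and $\widehat w_j(\xi)=e^{-j\xi^2/2}Q(i\xi)$ for $j\ge2$, where
\[
P(s)=2e^{s^2/3}-2\cosh s+2,\qquad Q(s)=P(s)-2e^{-s^2/6}=O(s^6).
\]
Write $P_r$ and $Q_r$ for the $r$th derivatives of these even functions at $0$. Summing the series, we get
\begin{align*}
\sum_r\frac{P_r^2}{r!}&=\frac{12}{\sqrt5}-8(e^{1/3}-1)+4(\cosh1-1)<4.38,\\
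\sum_r\frac{Q_r^2}{r!}&=\frac{12}{\sqrt5}-\frac{24}{\sqrt{11}}+\frac{12}{\sqrt8}-8(e^{1/3}-e^{-1/6})+4(\cosh1-1)<0.16 .
\end{align*}
The Hermite polynomials $p_j^{(r)}/p_j$ are orthogonal with respect to $p_j$, with squared norms $r!/j^r$. Comparing Fourier transforms, we see that $w_1=\sum_rP_rp_1^{(r)}/r!$ and $w_j=\sum_rQ_rp_j^{(r)}/r!$ for $j\ge2$. By Schwarz's inequality,
\begin{equation}\label{wj}
\|w_1\|_{L^1}\le\sqrt{4.38},\qquad\|w_j\|_{L^1}\le0.4\,j^{-3},\quad j\ge2 .
\end{equation}
The series $\sum_jw_j$ therefore converges in $L^1$. Its sum is $w$, because for $\xi\ne0$,
\[
\sum_{j=1}^J\widehat w_j(\xi)=2e^{-(J+2/3)\xi^2/2}+2(1-\cos\xi)\sum_{j=1}^Je^{-j\xi^2/2}\longrightarrow\widehat w(\xi),\quad J\to\infty .
\]
Hence $\|w\|_{L^1}\le\sqrt{4.38}+0.4\sum_{j\ge2}j^{-3}<2.18$, and $\kappa<6.18$.

\medskip
\textit{Step 2: the limit of \eqref{key}.} Let $x=m/3$. For a function $\psi$ on $\N_0$, put $\widetilde\psi(y)=\psi(\lfloor x+y\sqrt x\rfloor)$ if $y\ge-\sqrt x$, and $\widetilde\psi(y)=0$ otherwise. We claim that
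\begin{equation}\label{limit}
D(x)=-\int_{\R}w(y)\,\widetilde g(y)\,dy+o(1),\quad m\to\infty,
\end{equation}
uniformly over all $f\in\mathcal F_1$ with $\|Sf-f\|\le1$.

By Stirling's formula and Scheff\'e's lemma, $S\psi(x+y\sqrt x)-(p_1*\widetilde\psi)(y)\to0$, uniformly for $|\psi|\le1$ and for $y$ in compact sets. The functions $p_j*\widetilde g$ are bounded by $1$ and are $1$-Lipschitz. Taking $\psi=g,G_1,G_2,\ldots$ in turn, we obtain by induction that, for each fixed $j$,
\[
G_j(x+y\sqrt x)-(p_j*\widetilde g)(y)\to0,
\]
uniformly in $g$ and locally uniformly in $y$. The variable $Y$ of Lemma \ref{l3} converges in law to the centred normal distribution with variance $2/3$. It follows that, uniformly in $g$,
\[
\E G_j(X)=\int p_{j+2/3}\,\widetilde g+o(1),\qquad\Delta^2_{\sqrt x}G_j(x)=\int(\Delta_1^2p_j)\,\widetilde g+o(1).
\]
By \eqref{newton}, $\mathcal BG_j=\E G_{j-1}(X)$ for $j\ge2$. So, for each $j\ge1$, the term of \eqref{key} containing $G_j$ equals $\int w_j\widetilde g+o(1)$. Finally, \eqref{bessel} and \eqref{eps} give $|\Lambda_\epsilon G_j|\le2a_j^{5/2}$ for all $m\ge2$, and this bound is summable in $j$. Together with \eqref{wj}, this proves \eqref{limit}.

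\medskip
\textit{Step 3: part (b).} By \eqref{limit} and \eqref{interp}, $|D(x)|\le\|w\|_{L^1}+\eta$ for all sufficiently large real $x$, uniformly in $f$. Since $\|w\|_{L^1}>2$, Lemma \ref{l4} gives the same bound for $|\Delta^2_{h\sqrt x}F(x)|$, $0\le h\le1$. It remains to add $|\Delta^2_{h\sqrt x}g(x)|\le4$.

\medskip
\textit{Step 4: part (a).} Choose a continuous, compactly supported $\theta:\R\to[-1,1]$ with $\int w\theta>\|w\|_{L^1}-\eta/2$. Let $m$ be large and not divisible by $3$, and let $x=m/3$. Then $\sqrt x$ is irrational, so none of the points $x$, $x\pm\sqrt x$ is an integer. Using finitely many bumps with disjoint supports, we find $g\in C^\infty$, with compact support in $(0,\infty)$, such that $\|g\|\le1$ and
\[
g(x)=1,\qquad g(x\pm\sqrt x)=-1,\qquad g(k)=\theta\left(\frac{k-x}{\sqrt x}\right),\quad k\in\N_0 .
\]
Define
\[
f=g+\sum_{j\ge1}S^jg .
\]
From a state $k\ge1$, the chain $(V_i)$ in the proof of Lemma \ref{l1} jumps to the absorbing state $0$ with probability $e^{-k}$. Its expected number of visits to $k$ is thus at most $e^k$, and
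\[
\sum_{j\ge1}S^j|g|(t)\le\sum_{k\ge1}e^k|g(k)|<\infty,\quad t\ge0 .
\]
Hence $f$ is bounded and $f-Sf=g$. It is infinitely differentiable because $Sf$ is entire. As $m\to\infty$, $\widetilde g\to\theta$ uniformly, so \eqref{limit} gives
\[
\Delta^2_{\sqrt x}f(x)=\Delta^2_{\sqrt x}g(x)+D(x)=-4-\int w\theta+o(1).
\]
This is less than $-(\kappa-\eta)$ for all large $m$ not divisible by $3$, and the theorem follows. \hfill$\Box$

\section{Comparison of the constants}\label{s3}

The table collects the bounds for the least constant by which the approximation error must be multiplied to dominate the second differences in the modulus. The last row is proved in Section \ref{s4}.
\begin{center}
\begin{tabular}{lccl}
\toprule
Setting&Lower bound&Upper bound&Source\\
\midrule
$S_n$, any $n$, $f\in\mathcal F_n$&$\kappa>6$&$20/3$&Theorems \ref{t1} and \ref{t2}\\
$S_n$, $f\in\mathcal F_n$, points with $nx\to\infty$&$\kappa$&$\kappa<6.18$&Theorem \ref{t2}\\
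$B_n$, $n\to\infty$, $f\in C[0,1]$&$5$&$75$&\cite{ACconv}\\
$B_n$, $n\to\infty$, $f\in C^\infty[0,1]$&$\kappa>6$&$15.05$&Corollary \ref{c1} and \cite{ACconv}\\
\bottomrule
\end{tabular}
\end{center}
We have not closed the gap in the first row. By Theorem \ref{t2}(b), a constant larger than $\kappa$ could only be forced by points where $nx$ stays bounded.

Theorem \ref{t1} and the value $K_2=2.43$ of \cite{ACdirect} also show that the errors are monotone up to an explicit factor. If $f$ is continuous and $\omega_2^{\varphi}(f;1)<\infty$, then
\[
\|S_mf-f\|\le16.2\,\|S_nf-f\|,\quad m\ge n .
\]

\section{The Bernstein polynomials}\label{s4}

For a function $\psi$ on $[0,1]$, we have $B_n\psi(y)=\E\psi(X_{n,y}/n)$, where $X_{n,y}$ is binomial with parameters $n$ and $y$. In this section, $\omega_2^{\varphi}(\psi;\delta)$ is the supremum of $|\Delta^2_{h\varphi(y)}\psi(y)|$ over $0\le h\le\delta$ and $y\pm h\varphi(y)\in[0,1]$, with $\varphi(y)=\sqrt{y(1-y)}$. The examples of Theorem \ref{t2} carry over by Poisson approximation and improve the lower bound in \eqref{bern}.

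\begin{corollary}\label{c1}
With the supremum taken over non-affine $\psi\in C^\infty[0,1]$,
\[
\liminf_{n\to\infty}\ \sup_\psi\frac{\omega_2^{\varphi}(\psi;1/\sqrt n)}{\|B_n\psi-\psi\|}\ge\kappa>6 .
\]
\end{corollary}
\textit{Proof}. Fix $0<\eta<1$, and take $f$ and $x>1$ as in Theorem \ref{t2}(a) with $n=1$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $f_R(t)=f(t)\chi(t/R)$. Then,
\[
Sf_R(t)-f_R(t)=\chi(t/R)\bigl(Sf(t)-f(t)\bigr)+\E f(N_t)\bigl(\chi(N_t/R)-\chi(t/R)\bigr).
\]
For $t\le3R$, the last term is bounded by $\|f\|\,\|\chi'\|\sqrt{3/R}$. For $t>3R$, Chebyshev's inequality bounds it by $\|f\|\,t/(t-2R)^2\le3\|f\|/R$. We may therefore fix $R>x+\sqrt x$ such that $\|Sf_R-f_R\|\le1+\eta$.

Let $\psi_n(y)=f_R(ny)$, $0\le y\le1$, and write $t=ny$. If $t\le n^{1/4}$, the total variation distance between $X_{n,y}$ and $N_t$ is at most $t^2/n\le n^{-1/2}$, by Le Cam's inequality. If $t>n^{1/4}$ and $n$ is large, then $\psi_n(y)=0$ and $|B_n\psi_n(y)|\le\|f\|\,t/(t-2R)^2$, which tends to $0$ uniformly in this range. Hence,
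\[
\limsup_{n\to\infty}\|B_n\psi_n-\psi_n\|\le1+\eta .
\]
On the other hand, choosing $y=x/n$ and $h=1/\sqrt n$ in the modulus, we have
\[
\omega_2^{\varphi}\left(\psi_n;\frac1{\sqrt n}\right)\ge\left|\Delta^2_{\sqrt{x(1-x/n)}}f(x)\right|\longrightarrow\left|\Delta^2_{\sqrt x}f(x)\right|>\kappa-\eta .
\]
Letting $\eta\to0$ gives the result. \hfill$\Box$

\end{document}
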